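\documentclass[aps,pra,onecolumn,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,braket}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}

\begin{document}

\title{Quantum state merging with bound entanglement: exponential decay under a
rank condition and a separable counterexample to the zero--one law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In PPT quantum state merging, Bob and Charlie move their shares of a mixed state
$\rho^{ABC}$ to Charlie, using local operations, classical communication, and
arbitrary states with positive partial transpose (PPT). Streltsov proved that for
states which are PPT across $AB{:}C$ the fidelity for $n$ copies is at most that
for one copy, and asked whether the limiting fidelity is always zero or one. We
show that if the marginal $\rho^{BC}$ is PPT, and it or its partial transpose is
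invertible, then the fidelity either equals one for all $n$ or decays
exponentially, with an explicit bound on the exponent. The rank condition cannot
be dropped. We construct a fully separable state which cannot be merged perfectly,
although a fixed number of additional singlets suffices to merge any number of
copies with arbitrarily small error. Its limiting fidelity lies strictly between
zero and one, so the answer to the question is negative. Such states are
exceptional: for almost every state with $\dim A,\dim B\geq2$ the limit is zero or
one, according to the sign of the conditional entropy.
\end{abstract}
\maketitle

\section{Introduction}

Alice, Bob and Charlie hold many copies of a quantum state. Bob is to hand his
share over to Charlie in such a way that the joint state, including its
correlations with Alice, is unchanged. If the state is pure and local operations
and classical communication (LOCC) are free, this costs
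$S(B|C)=S(\rho^{BC})-S(\rho^{C})$ singlets per copy, and no singlets are needed
when this number is negative~\cite{HOW}.

Streltsov~\cite{Str} considered the version of this game in which the state may be
mixed, and Bob and Charlie may use any bound entangled state with positive partial
transpose (PPT). It is called PPT quantum state merging (PQSM). Write $\cF_n$ for
the optimal fidelity on $n$ copies. The main theorem of Ref.~\cite{Str} states that
\begin{equation}
\cF_n\leq\cF_1\qquad\text{if $\rho^{ABC}$ is PPT across $AB{:}C$.}\label{eq:old}
\end{equation}
For such states an error on one copy cannot be removed by processing many copies
together. The theorem does not say whether the error grows, or whether removing it
requires singlets at a positive rate. Ref.~\cite{Str} also asks whether
$\cF_\infty=\lim_n\cF_n$ can take values other than $0$ and $1$.

We address these questions with three results. Theorem~\ref{thm:decay} strengthens
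Eq.~(\ref{eq:old}) to exponential decay. It requires only the marginal $\rho^{BC}$
to be PPT, together with invertibility of this marginal or of its partial
transpose. Theorem~\ref{thm:example} shows that without the rank condition the
fidelity need not tend to zero at all: there is a fully separable state with
$0<\cF_\infty<1$. Theorem~\ref{thm:generic} makes no PPT assumption and proves the
zero--one law for almost every state with $\dim A,\dim B\geq2$. We first fix the
class of operations. All proofs are in the appendices.

\section{PPT assisted LOCC and PPT channels}

All systems are finite dimensional. We write $\Gamma$ for the transposition of
Bob's systems, and call an operator $X$ PPT if $X\geq0$ and $X^\Gamma\geq0$. The
operator, trace and Hilbert--Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and
$\|\cdot\|_2$. The projector onto $\ket{\Phi_K}=K^{-1/2}\sum_{j=1}^K\ket{jj}$ is
$\Phi_K$, so that $K\Phi_K^\Gamma$ is the swap operator.

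A \emph{PPT assisted LOCC protocol} is an LOCC protocol acting on the input
together with a PPT state chosen by Bob and Charlie. In merging, the whole output
$O$ belongs to Charlie. A channel $\cN$ from $BC$ to $O$ is then a \emph{PPT
channel}, in the sense of Rains~\cite{Rains}, if $\cN\circ\Gamma$ is also a
channel.

\begin{lem}\label{lem:sim}
For outputs held by Charlie, the PPT channels are exactly the limits of channels
implemented by PPT assisted LOCC.
\end{lem}

We prove our theorems for PPT channels. Lemma~\ref{lem:sim} serves only to
translate them into the setting of Ref.~\cite{Str}, and we do not count it among
our results. A full proof is given in Appendix~\ref{app:sim}.

\section{PPT quantum state merging}

Let $O$ be a copy of $BC$ in Charlie's laboratory, and let
$F(\rho,\sigma)=\Tr(\sqrt\rho\,\sigma\sqrt\rho)^{1/2}$. For $n$ copies of
$\rho=\rho^{ABC}$ and an additional maximally entangled state shared by Bob and
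Charlie, define
\begin{equation}
\cF_{n,K}=\sup_{\cN}F\big(\cN(\rho^{\otimes n}\otimes\Phi_K),\rho^{\otimes n}\big),
\qquad \cF_n=\cF_{n,1}.
\end{equation}
The supremum is over PPT assisted LOCC protocols with output $O^n$, and the target
is read as a state on $A^nO^n$. Thus $\cF_n$ is the quantity
$\cF_{\mathrm{PPT}}(\rho^{\otimes n})$ of Ref.~\cite{Str}. By Lemma~\ref{lem:sim},
the supremum equals the maximum over PPT channels.

Merging the copies separately gives $\cF_n\geq\cF_1^n$. The PPT state
$\xi=(I+K\Phi_K)/(K^2+K)$ satisfies $\Phi_K\leq K\xi$, so running a protocol with
$\xi$ in place of $\Phi_K$ gives
\begin{equation}
\cF_{n,K}\leq\sqrt K\,\cF_n.\label{eq:singlets}
\end{equation}
The argument of Ref.~\cite{Str} for Eq.~(\ref{eq:old}) also shows that
\begin{equation}
\cF_{n+1}\leq\cF_n\qquad\text{if $\rho^{BC}$ is PPT.}\label{eq:mono}
\end{equation}
Indeed, Bob and Charlie can supply an extra copy of $\rho^{BC}$ themselves and
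discard the corresponding output.

\section{From single-shot error to exponential decay}

Our first theorem turns any single-copy error into exponential decay, provided that
one of two eigenvalues is nonzero.

\begin{thm}\label{thm:decay}
Let $\rho^{ABC}$ be a state whose marginal $\rho^{BC}$ is PPT. Let $\lambda$ and
$\lambda'$ be the smallest eigenvalues of $\rho^{BC}$ and $(\rho^{BC})^\Gamma$,
and put $d=d_Bd_C$ and $\varepsilon=1-\cF_1^2$. Then for all $n,K\geq1$,
\begin{equation}
\cF_{n,K}^2\leq Ke^{-cn},\qquad
c=\max\left\{\frac{\lambda'\varepsilon}{2d},
\Big(\frac{\lambda\varepsilon}{12d}\Big)^2\right\}.\label{eq:decay}
\end{equation}
\end{thm}

The proof is in Appendix~\ref{app:decay}. Suppose that $\lambda>0$ or
$\lambda'>0$. Then either $\cF_n=1$ for all $n$, or $c>0$. In the second case the
fidelity decays exponentially even if singlets are supplied at any rate below
$c/\ln2$. The bound does not involve the dimension of $A$.

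For $\lambda'>0$ the bound has the right dependence on $\cF_1$, up to a factor in
the exponent. Replacing $B$ by the maximally mixed state shows that
$\cF_1\geq1/d_B$. Applying $1-e^{-x}\geq x/(1+x)$ to $x=-\ln\cF_1^2$, we obtain
\begin{equation}
\cF_1^{\,n}\leq\cF_n\leq\cF_1^{\,\kappa n},\qquad
\kappa=\frac{\lambda'}{2d(1+2\ln d_B)}.
\end{equation}

As an example, take the states
$\sum_{i=0}^{14}p_i\ket i\!\bra i\otimes\sigma_i^{BC}$ of Ref.~\cite{Str}, where
$p_i>0$ and the $\sigma_i$ are separable two-qubit states with linearly independent
Bloch vectors. It is shown there that $\cF_1<1$. Fifteen linearly independent
operators cannot all be supported on one three-dimensional subspace, so
$\lambda,\lambda'>0$. Every such state therefore has exponentially decaying
fidelity and needs singlets at a positive rate.

\section{A separable state with intermediate asymptotic fidelity}

The rank condition in Theorem~\ref{thm:decay} might look like an artifact of the
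proof. The next theorem shows that it cannot be omitted, even for the states
covered by Eq.~(\ref{eq:old}).

\begin{thm}\label{thm:example}
There are a fully separable state $\rho^{ABC}$ and an integer $K$ such that
$\cF_1<1$ and $\cF_{n,K}=1$ for every $n$. For this state,
\begin{equation}
0<K^{-1/2}\leq\cF_\infty\leq\cF_1<1.
\end{equation}
\end{thm}

The displayed inequalities, and the existence of the limit, follow from the first
assertion and Eqs.~(\ref{eq:singlets}) and (\ref{eq:mono}). The state has the form
\begin{equation}
\rho^{ABC}=\frac1{|\mathcal Y|}\sum_{y\in\mathcal Y}\ket y\!\bra y^A\otimes\tau_y^{BC},
\label{eq:state}
\end{equation}
with mutually orthogonal separable states $\tau_y$. Merging it perfectly is the
same as identifying $y$. No measurement with PPT elements identifies $y$ with
certainty. With a single copy of $\Phi_K$, however, such a measurement identifies
a whole string $y_1,\dots,y_n$, whatever its length.

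The construction is given in Appendix~\ref{app:example}. It uses the fact that PPT
operators $M_y$ can be completed to a measurement with PPT elements only if both
$\sum_yM_y\leq I$ and $\sum_yM_y^\Gamma\leq I$. We choose the $\tau_y$ so that
perfect discrimination forces the $M_y$ to have weight on a subspace of the kernel
of $\rho^{BC}$, and there the two conditions conflict. On $n$ copies we use matrix
product operators of bond dimension three. These satisfy the first condition and
violate the second only by a factor independent of $n$, which $\Phi_K$ removes.

\section{Generic states and standard quantum state merging}

Call $\rho^{ABC}$ \emph{rigid} if the identity is the only channel on $BC$ that
leaves $\rho^{ABC}$ unchanged. This is the irreducible case in the structure theory
of Koashi and Imoto~\cite{KI}. No PPT assumption is made in this section.

\begin{thm}\label{thm:generic}
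(i) If $\rho$ is rigid and $0\leq r<S(B|C)$, there are $a,b>0$ such that
$\cF_{n,K}\leq ae^{-bn}$ whenever $K\leq2^{nr}$.

(ii) Fix the dimensions, with $d_A,d_B\geq2$. Almost every state, with respect to
Lebesgue measure, is rigid and has $S(B|C)\neq0$.
\end{thm}

The proof is in Appendix~\ref{app:generic}. The protocol of Ref.~\cite{HOW},
applied to a purification, merges any state at singlet rates above $S(B|C)$, and
without singlets if $S(B|C)<0$. Hence for almost every state in these dimensions
\begin{equation}
\cF_\infty=\begin{cases}1&\text{if }S(B|C)<0,\\0&\text{if }S(B|C)>0.\end{cases}
\end{equation}
Ref.~\cite{Str} showed that PPT states do not lower the singlet rate for pure
states. Part (i) extends this to rigid mixed states of positive conditional
entropy, with an exponential strong converse.

\section{Comparison to earlier work}

Apart from Ref.~\cite{Str}, the closest result to Theorem~\ref{thm:decay} that we
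know is due to Akibue and Kato~\cite{AK}. They studied LOCC identification of
strings of Bell states. They found that the success probability can tend to one
when the average state is entangled, whereas for a separable average it tends to
zero unless it equals one. Ha and Kim~\cite{HK} studied when optimal LOCC
discrimination of strings factorizes. Lancien and Winter~\cite{LW} proved
exponential decay for the fidelity between $\rho^{\otimes n}$ and the separable
states. That problem optimizes over states, so it has no counterpart of the
trace preservation constraint responsible for Theorem~\ref{thm:example}.

Theorems~\ref{thm:decay} and \ref{thm:example} have an analogue in multiplayer
nonsignaling games. There, parallel repetition gives exponential decay when the
question distribution has full support~\cite{BFS}, and can fail
otherwise~\cite{HY}. Our construction does not use these games.

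Exponential strong converses are known for merging pure states~\cite{Sharma,BCRT}.
Kuroiwa~\cite{Kur} recently proved one for blind compression of arbitrary
finite-dimensional mixed sources. Theorem~\ref{thm:generic} is restricted to rigid
states, but allows quantum side information at the receiver and free PPT channels.

\section{Conclusions}

For a PPT marginal $\rho^{BC}$ such that it or its partial transpose is invertible,
any single-copy error in PQSM leads to exponential decay of the fidelity. Without
the rank condition the limiting fidelity can lie strictly between zero and one,
even for a fully separable state. The zero--one law suggested in Ref.~\cite{Str} is
thus false in general, and true for almost every state.

Our counterexample has very large dimension, and we have not tried to reduce it. We
have not determined the exact decay exponent, or which singular marginals admit
intermediate limits. Theorem~\ref{thm:example} relies on PPT assistance and does
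not decide the corresponding question for LOCC alone.

\appendix

\section{Proof of Theorem 1}\label{app:decay}

Notation introduced in an appendix is local to that appendix. The proof looks for
a single-copy dual certificate that survives tensor products. This strategy is
familiar from the fidelity of recovery~\cite{BT} and from multiplicative bounds
based on partial transposition~\cite{Mon,WD}. Here an arbitrary certificate is made
to survive by mixing it with the trivial one.

By Eq.~(\ref{eq:singlets}) we may take $K=1$. We may also assume $\varepsilon>0$.
It suffices to prove the bound with $\varepsilon$ replaced by an arbitrary
$\delta\in(0,\varepsilon)$.

\subsection{The single-copy certificate}

Alberti's formula~\cite{Alb} states that, for positive semidefinite $\rho,\omega$,
\begin{equation}
F(\rho,\omega)=\inf_{T>0}\tfrac12\big(\Tr\rho T^{-1}+\Tr\omega T\big)
=\inf_{T>0}\sqrt{\Tr(\rho T^{-1})\Tr(\omega T)}.\label{eq:alberti}
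\end{equation}
For $T>0$ on $AO$, let $v(T)$ be the maximum of $\Tr T\cN(\rho)$ over PPT channels.
These channels form a compact convex set. The function minimized in the first
infimum is affine in $\omega$ and convex in $T$. The minimax theorem and a
rescaling of $T$ therefore give $\cF_1^2=\inf\{v(T):\Tr\rho T^{-1}=1\}$. Fix $T$
with
\[
\Tr\rho T^{-1}=1,\qquad v(T)\leq1-\delta.
\]

The Choi operators of PPT channels are the operators $J$ on $BC\otimes O$ with
$J\geq0$, $J^\Gamma\geq0$ and $\Tr_OJ=I$. We have $\Tr T\cN(\rho)=\Tr J\Omega_T$,
where $\Omega_T=\Tr_A[\rho^{T_{BC}}T]$. The operator $\Omega_T$ is positive
semidefinite, since $\Tr T\cN(\rho)\geq0$ for every completely positive $\cN$.
Also, $\Omega_I=\sigma\otimes I$ with $\sigma=(\rho^{BC})^T$. The smallest
eigenvalues of $\sigma$ and $\sigma^\Gamma$ are $\lambda$ and $\lambda'$.

The program for $v(T)$ has the strictly feasible point $J=I/d$. By semidefinite
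duality there are a Hermitian $Y$ and $Q\geq0$ such that
\[
Z:=Y\otimes I-Q^\Gamma\geq\Omega_T,\qquad\Tr Y\leq1-\delta.
\]
Then $Z\geq0$ and $\Tr Z\leq d$. Since $\Gamma$ preserves $\|\cdot\|_2$,
\begin{equation}
0\leq Z\leq dI,\qquad -dI\leq Z^\Gamma\leq Y^\Gamma\otimes I.\label{eq:Z}
\end{equation}

\subsection{Passing to many copies}

Let $J_n$ be the Choi operator of an optimal PPT channel for $n$ copies, and put
$f(X)=\Tr J_nX^{\otimes n}$. The function $f$ is monotone on positive semidefinite
operators, and $f(S\otimes I)=(\Tr S)^n$. Since
$f(X)=\Tr J_n^\Gamma(X^\Gamma)^{\otimes n}$ and $J_n^\Gamma$ is also the Choi
operator of a channel,
\begin{equation}
0\leq X^\Gamma\leq S\otimes I\quad\Longrightarrow\quad f(X)\leq(\Tr S)^n.
\label{eq:tensor}
\end{equation}
For $0<t\leq1/2$ set $T_t=(1-t)I+tT$ and $X=(1-t)\sigma\otimes I+tZ$. Convexity
gives $\Tr\rho T_t^{-1}\leq1$, and we have $0\leq\Omega_{T_t}\leq X$. Inserting
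$T_t^{\otimes n}$ into Eq.~(\ref{eq:alberti}) yields
\[
\cF_n^2\leq f(\Omega_{T_t})\leq f(X).
\]

Suppose that $\lambda'>0$, and take $t=\lambda'/(2d)$. By Eq.~(\ref{eq:Z}),
\[
0\leq X^\Gamma\leq\big((1-t)\sigma+tY\big)^\Gamma\otimes I.
\]
Equation~(\ref{eq:tensor}) gives $f(X)\leq(1-t\delta)^n\leq e^{-nt\delta}$, which
is the first bound.

Now suppose that $\lambda>0$. Put
\[
\theta=\frac{\lambda\delta}{12d},\qquad t=\frac{\lambda\theta}{6d},\qquad
H=t(Z+2dI).
\]
Then $t\delta=2\theta^2$. Moreover $0\leq H\leq3td\,I\leq\theta X$, because
$X\geq\lambda I/2$. We have
\[
X+H=(1-t)\sigma\otimes I+2t(Z+dI),\qquad X-H=\big((1-t)\sigma-2td\,I\big)\otimes I.
\]
Since $\sigma^\Gamma\geq0$, Eqs.~(\ref{eq:Z}) and (\ref{eq:tensor}) give
$f(X+H)\leq\alpha^n$ with $\alpha=1+t-2t\delta+2td^2$. Also $f(X-H)=\beta^n$ with
$\beta=1-t-2td^2>0$.

Let $H_0=X^{-1/2}HX^{-1/2}$. The positive operators $(I\pm H_0)^{\otimes n}$
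commute, and their product is at least $(1-\theta^2)^nI$. Apply the inequality of
arithmetic and geometric means to them and conjugate by $(X^{1/2})^{\otimes n}$.
For every $s>0$ this gives
\[
2(1-\theta^2)^{n/2}X^{\otimes n}\leq s(X+H)^{\otimes n}+s^{-1}(X-H)^{\otimes n}.
\]
Take the trace against $J_n$ and optimize over $s$. Since
$\sqrt{\alpha\beta}\leq1-t\delta$ and $(1-\theta^2)^{-1/2}\leq e^{\theta^2}$, we
obtain
\[
f(X)\leq e^{n(\theta^2-t\delta)}=e^{-n\theta^2}.
\]
This is the second bound. \qed

\section{Proof of Theorem 2}\label{app:example}

We first build a small gadget in which discriminating product vectors forces a
matrix element between two vectors orthogonal to all of them. We then attach many
gadgets to a common subspace, called the core. Finally we treat one copy and $n$
copies in turn.

\subsection{The gadget}

Bob's space has the orthonormal basis $\ket0,\ket1,\ket2,\ket a,\ket e$, and
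Charlie's has $\ket0,\ket1,\ket a,\ket e$. We abbreviate $\ket0-\ket1$ as
$\ket{0-1}$, and similarly for other combinations. Fix $\epsilon>0$. The two
\emph{marked} vectors are
\[
q_1=\ket1\ket{0-1},\qquad q_2=\ket{0-1}\ket1.
\]
Up to local rotations, this pair is taken from Ref.~\cite{KTYI}. The five
\emph{blank} vectors are
\[
p=\ket{0+1+2}\ket{0+1},\qquad
(\ket a\pm\epsilon\ket0)(\ket e\mp\epsilon\ket0),\qquad
(\ket e\pm\epsilon\ket0)(\ket a\mp\epsilon\ket0).
\]
Marked vectors are orthogonal to blank vectors. All seven lie in the orthogonal
complement of $\ket{aa}$ and $\ket{ee}$, which we call the \emph{body} of the
gadget. An operator \emph{solves} the gadget if it fixes the marked vectors and
annihilates the blank ones.

\begin{lem}\label{lem:gadget}
(i) If $M$ solves the gadget, $0\leq M\leq I$ and $0\leq M^\Gamma\leq I$, then
$\bra{aa}M\ket{ee}$ is real and at least $\epsilon^4/36$.

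(ii) There is a constant $\nu\in[0,1]$ with the following property. For all
sufficiently small $\epsilon$, the gadget is solved by an operator $0\leq R\leq I$,
supported on the body, for which
$R+\nu\epsilon^4(\ket{aa}\!\bra{ee}+\ket{ee}\!\bra{aa})$ is invariant under
$\Gamma$.
\end{lem}

\begin{proof}
(i) The operators $M$ and $M^\Gamma$ have the same expectation values on real
product vectors. Since $0\leq M^\Gamma\leq I$, it follows that $M^\Gamma$ also
solves the gadget.

Put $E=I-M$. From $E^\Gamma q_1=E^\Gamma q_2=0$ we get
$E^\Gamma\ket{10}=E^\Gamma\ket{11}=E^\Gamma\ket{01}$. From $E\geq0$ and $Ep=p$ we
get $E\geq pp^T/6$. Thus
\[
-\bra{00}M\ket{11}=\bra{00}E\ket{11}=\bra{10}E^\Gamma\ket{01}
=\bra{11}E\ket{11}\geq\tfrac16,
\]
and $\bra{00}M\ket{00}\geq\bra{00}M^2\ket{00}\geq1/36$. The span of the blank
vectors contains $\ket{ae}-\epsilon^2\ket{00}$ and $\ket{ea}-\epsilon^2\ket{00}$.
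Therefore
\[
\bra{aa}M\ket{ee}=\bra{ea}M^\Gamma\ket{ae}=\epsilon^4\bra{00}M\ket{00}
\geq\epsilon^4/36.
\]

(ii) Start on the $3\times2$ subspace spanned by the numbered basis vectors. The
product vectors
\[
p_1=\ket{0-2}\ket0,\qquad p_2=(\ket0+\ket1-2\ket2)\ket{0+1},\qquad
p_3=\ket2\ket{0-1}
\]
are orthogonal to $p,q_1,q_2$. Writing $[u]$ for the projector onto a vector $u$,
put
\[
N=I-[p]-\tfrac13\big([p_1]+[p_2]+[p_3]\big),\qquad\nu=\bra{00}N\ket{00}.
\]
Then $0\leq N=N^\Gamma\leq I$, $Nq_i=q_i$ and $Np=0$. The span of $p,p_2,p_3$
contains $\ket{20}$, so the range of $I-N$ contains $\ket{00}=p_1+\ket{20}$. For
small $\epsilon$ we therefore have
\begin{equation}
N\leq I-2\epsilon^4\ket{00}\!\bra{00}.\label{eq:slack}
\end{equation}

For independent uniform signs $\sigma_1,\sigma_2$, define a map from the
$3\times2$ subspace into the gadget by
\[
V=\big(I+\epsilon(\sigma_1\ket a+\sigma_2\ket e)\bra0\big)\otimes
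\big(I+\epsilon(\sigma_1\ket e+\sigma_2\ket a)\bra0\big),
\]
and let $M=\mathbb E\,VNV^T$. Each $V$ is a real product operator, so $M=M^\Gamma$.
Expand $V=V_0+\sigma_1V_1+\sigma_2V_2+\sigma_1\sigma_2V_3$, where
\begin{align*}
V_0&=I+\epsilon^2(\ket{ae}+\ket{ea})\bra{00},&
V_1&=\epsilon(\ket a\!\bra0\otimes I+I\otimes\ket e\!\bra0),\\
V_3&=\epsilon^2(\ket{aa}+\ket{ee})\bra{00},&
V_2&=\epsilon(\ket e\!\bra0\otimes I+I\otimes\ket a\!\bra0).
\end{align*}
These four maps have orthogonal ranges, and $M=\sum_{j=0}^3V_jNV_j^T$. Let $R$ be
the sum of the terms $j=0,1,2$. It is positive semidefinite and supported on the
body. Since $V_0^TV_0=I+2\epsilon^4\ket{00}\!\bra{00}$, Eq.~(\ref{eq:slack}) gives
$N\leq(V_0^TV_0)^{-1}$, and so $V_0NV_0^T\leq I$. Together with
$\|V_1\|,\|V_2\|\leq2\epsilon$, this proves $R\leq I$.

The map $V^T$ fixes $q_1,q_2,p$. It annihilates the other four blank vectors,
because $(\sigma_i+1)(\sigma_i-1)=0$. Also $\mathbb E\,Vq_i=V_0q_i=q_i$. Hence $M$
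solves the gadget, and so does $R$, which agrees with $M$ on the body. Finally, the
operator in the statement equals $M-\nu\epsilon^4([\ket{aa}]+[\ket{ee}])$, which is
invariant under $\Gamma$.
\end{proof}

\subsection{The core}

Fix the constants
\[
L=12\cdot36^2,\qquad\gamma=\frac1{64L},\qquad m=2^h\geq2\gamma^{-3},\qquad\chi=4^m,
\]
where $h$ is an integer. The only remaining parameter is a sufficiently large power
of two, $D$. Put
\[
\Delta=D^{m/2},\qquad k=\frac{\Delta}{m\chi},\qquad\eta^2=\frac{3\cdot36^2}{k\chi}.
\]
For large $D$ the number $k$ is an integer, and as $D\to\infty$ we have
$k\to\infty$ and $\eta\to0$. The core is
$(\mathbb C^k\otimes\mathbb C^k)\otimes(\mathbb C^D\otimes\mathbb C^D)^{\otimes m}$,
where Bob holds the first member of each pair.

Index the $m$ pairs of local dimension $D$ by $u\in\mathbb F_2^h$. Let $\mathcal X$
be the set of $\chi$ operators which apply one of the real Pauli matrices
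$I,X,Z,XZ$ to Bob's first qubit in each of these pairs. For $x\in\mathcal X$ and
$s\in\mathbb F_2^h$ define
\[
\Sigma_{x,s}=x\Big(\prod_{u:\,s\cdot u=1}\mathrm{SWAP}_u\Big)x^T,\qquad
G_x=\frac1m\sum_s\Sigma_{x,s}.
\]
Each $G_x$ is a real projector, being the average of an orthogonal representation.
For $s\neq0$ the product contains $m/2$ swaps, so
\begin{equation}
0\leq\Sigma_{x,s}^\Gamma\leq\Delta I,\qquad\Tr\Sigma_{x,s}=D^{2m}/\Delta.
\label{eq:swaps}
\end{equation}
Averaging a qubit swap over Pauli conjugations on one side gives $I/2$. For
$s\neq0$, the average of $\Sigma_{x,s}$ over $x$ thus has norm $2^{-m/2}\leq1/m$.
We conclude that
\begin{equation}
\frac1\chi\sum_xG_x\leq\frac2mI,\qquad0\leq G_x^\Gamma\leq\Delta I.\label{eq:G}
\end{equation}

We also need a data hiding estimate, of the kind known for Werner
states~\cite{EW}. Let $E_x\geq0$ be operators on the core with $\sum_xE_x\leq I$
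and $\|E_x^\Gamma\|\leq1$. For $s\neq0$, Eq.~(\ref{eq:swaps}) gives
\[
\Tr E_x(\Phi_k\otimes\Sigma_{x,s})\leq\|\Phi_k^\Gamma\otimes\Sigma_{x,s}^\Gamma\|_1
=\frac{kD^{2m}}\Delta=\frac{D^{2m}}{m\chi}.
\]
For $s=0$ the sum of these traces over $x$ is at most $D^{2m}$. Hence
\begin{equation}
\sum_x\Tr E_x(\Phi_k\otimes G_x)\leq2D^{2m}/m.\label{eq:hiding}
\end{equation}

\subsection{The state}

For each $x$ choose a real orthonormal basis of the range of $G_x$. Write each of
its elements in real Schmidt form, $\ket g=\sum_i\alpha_i\ket{b_i}\ket{c_i}$ with
$\alpha_i>0$. For every triple $(x,g,l)$ with $1\leq l\leq k$, add one new basis
vector to each party's space. Call the product of these two vectors the \emph{leaf}
$\ket{w_{xgl}}$.

For every leaf, every Schmidt index $i$ of its vector $g$, and every
$1\leq j\leq k$, attach a gadget with label $x$ and parameter
$\epsilon^4=\eta\alpha_i/\sqrt k$. Its numbered vectors are new basis vectors, used
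by this gadget alone. Its vectors $\ket e$ are the two factors of the leaf. Its
vectors $\ket a$ are the core vectors
\begin{equation}
\ket a^B=\zeta^{jl}\ket j\ket{b_i},\qquad\ket a^C=\zeta^{-jl}\ket j\ket{c_i},\qquad
\zeta=e^{\mathrm i\pi/k}.\label{eq:phases}
\end{equation}
Take $D$ large enough for Lemma~\ref{lem:gadget}(ii) to apply to every gadget.

The core, the leaves and the bodies of the gadgets are mutually orthogonal. For
product basis vectors with a numbered factor this is immediate. The remaining basis
vectors of a body are $\ket{ae}$ and $\ket{ea}$. These are orthogonal to the core,
to all leaves, and to all vectors of the other type. For two different gadgets,
either the leaves differ or the vectors $\ket a$ are orthogonal on both sides, so
vectors of the same type are orthogonal as well.

Let $\tau_x$ be the uniform mixture of the normalized marked vectors of all gadgets
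with label $x$. Let $\tau_0$ be the uniform mixture of the normalized blank vectors
of all gadgets. These states are separable and mutually orthogonal. They define the
fully separable state (\ref{eq:state}) with $\mathcal Y=\mathcal X\cup\{0\}$.

\subsection{One copy cannot be merged}

Suppose that $\cF_1=1$. Some PPT channel then maps every $\tau_y$ to itself.
Following it by a measurement that distinguishes the $\tau_y$ gives a measurement
with PPT elements $M_y$ and $\Tr M_y\tau_y=1$. The compression of $M_x$ to any
gadget with label $x$ satisfies the assumptions of Lemma~\ref{lem:gadget}(i).
Summing over the gadgets of one leaf, we find
\[
\bra{\Phi_k,g}M_x\ket{w_{xgl}}\geq\sum_{i,j}\frac{\alpha_i}{\sqrt k}\cdot
\frac{\eta\alpha_i}{36\sqrt k}=\frac\eta{36}.
\]
The leaves are orthonormal and $M_x\geq M_x^2$, so
\[
\bra{\Phi_k,g}M_x\ket{\Phi_k,g}\geq k\eta^2/36^2=3/\chi.
\]
By Eq.~(\ref{eq:swaps}), $\Tr G_x\geq D^{2m}/m$. Summing over $g$ and $x$ gives
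$\sum_x\Tr M_x(\Phi_k\otimes G_x)\geq3D^{2m}/m$. This contradicts
Eq.~(\ref{eq:hiding}) for the compressions of the $M_x$ to the core. Hence
$\cF_1<1$.

\subsection{A fixed number of singlets suffices for all $n$}

\emph{Single-copy operators.} Let $P$ project onto the core and $\Lambda_x$ onto
the span of the leaves with label $x$. Let $R_x$ be the sum of the operators $R$ of
Lemma~\ref{lem:gadget}(ii) over all gadgets with label $x$. The corresponding sum
of the terms $\nu\epsilon^4\ket{aa}\!\bra{ee}$ is
\[
Q_x=\nu\eta\sum_{g,l}\ket{\Phi_k,g}\!\bra{w_{xgl}}.
\]
Define
\begin{gather*}
Y_x^\pm=\frac P{4\chi}+\frac{\Lambda_x}2\pm(Q_x+Q_x^\dagger),\\
J_x=R_x+Y_x^+,\qquad J_0=\Big(I-P-\sum_x(\Lambda_x+R_x)\Big)+\sum_xY_x^-.
\end{gather*}
The operator in large parentheses is positive semidefinite, by the orthogonality
shown above. Since each $R$ solves its gadget,
\begin{equation}
\Tr J_y\tau_y=1,\qquad\sum_yJ_y=I-P/2.\label{eq:Jsum}
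\end{equation}
Expanding $(\Lambda_x\pm2Q_x)(\Lambda_x\pm2Q_x)^\dagger\geq0$ shows that
\begin{equation}
Y_x^\pm\geq\frac P{4\chi}-2Q_xQ_x^\dagger.\label{eq:schur}
\end{equation}
Here $2Q_xQ_x^\dagger=2\nu^2\eta^2k\,\Phi_k\otimes G_x
\leq\frac L{2\chi}\Phi_k\otimes G_x$.

By the invariance in Lemma~\ref{lem:gadget}(ii), the operators $J_y^\Gamma$ are
given by the same formulas with Bob's phase in Eq.~(\ref{eq:phases}) conjugated.
This leaves the bodies unchanged and replaces $Q_x$ by
\[
Q'_x=\nu\eta\sum_{g,l}\ket{\Phi^{(l)},g}\!\bra{w_{xgl}},\qquad
\ket{\Phi^{(l)}}=k^{-1/2}\sum_j\zeta^{-2jl}\ket{jj}.
\]
The $k$ vectors $\ket{\Phi^{(l)}}$ are orthonormal. Thus
$2Q'_xQ_x'^\dagger\leq2\eta^2P\leq P/(4\chi)$ for large $D$, and the analogue of
Eq.~(\ref{eq:schur}) gives $J_y^\Gamma\geq0$.

Let $W=\Phi_k+I/k$, so that $0\leq W\leq2I$ and $0\leq W^\Gamma\leq2I/k$. Define
operators supported on the core by
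\[
H_x=\frac L\chi W\otimes G_x,\qquad\hat H_x=\frac L\chi W\otimes I,\qquad
H_0=\sum_xH_x,\qquad\hat H_0=\sum_x\hat H_x.
\]
For every $y\in\mathcal Y$ we now have
\begin{equation}
J_y+\tfrac12H_y\geq0,\qquad\hat H_y\geq H_y\geq0,\qquad
J_y^\Gamma,\,H_y^\Gamma,\,\hat H_y^\Gamma\geq0.\label{eq:pos}
\end{equation}
Equation~(\ref{eq:G}) gives
\begin{equation}
\sum_yH_y\leq\frac{8L}mP,\quad\sum_y\hat H_y\leq4LP,\quad
\sum_yH_y^\Gamma\leq4Lm\chi P,\quad\sum_y\hat H_y^\Gamma\leq\frac{4L}kP.
\label{eq:sums}
\end{equation}

\emph{The matrix product.} Introduce an auxiliary space $\mathbb R^3$ and set
\[
U=\begin{pmatrix}0&1&1\\0&0&1\\0&0&0\end{pmatrix},\qquad
\mathbb J_y=J_y\otimes I_3+H_y\otimes U+\hat H_y\otimes U^T.
\]
With $\mathbf 1=(1,1,1)^T$ and $v_0=(0,0,1)^T$, define for
$\mathbf y\in\mathcal Y^n$
\[
M_{\mathbf y}=\mathbf 1^T\,\mathbb J_{y_1}\mathbb J_{y_2}\cdots\mathbb J_{y_n}\,v_0.
\]
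The $i$th factor acts on the $i$th copy of $BC$, and the $3\times3$ matrices are
multiplied. The states $\tau_y$ are orthogonal to the core and
$\mathbf 1^Tv_0=1$. Thus Eq.~(\ref{eq:Jsum}) gives
\begin{equation}
\Tr M_{\mathbf y}(\tau_{y_1}\otimes\dots\otimes\tau_{y_n})=1.\label{eq:perfect}
\end{equation}

\emph{Positivity.} The entries of $U$, $\mathbf 1$ and $v_0$ are nonnegative, so
Eq.~(\ref{eq:pos}) implies $M_{\mathbf y}^\Gamma\geq0$. For $M_{\mathbf y}$ itself,
put $S=U+U^T-\frac12I_3$ and write
\[
\mathbb J_y=(J_y+\tfrac12H_y)\otimes I_3+H_y\otimes S+(\hat H_y-H_y)\otimes U^T.
\]
The three operator coefficients are positive semidefinite. It remains to show that
$\mathbf 1^T\Pi v_0\geq0$ for every product $\Pi$ of the matrices $S$ and $U^T$.
Let $v_1=(2,0,1)^T$, $v_2=(0,2,1)^T$ and $v_3=(2,2,-1)^T$. Direct computation gives
\[
\begin{array}{c|cccc}
v&v_0&v_1&v_2&v_3\\\hline
Sv&\frac12v_3&\frac32v_2&\frac32v_1&\frac92v_0\\
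U^Tv&0&v_0+v_2&2v_0&3v_0+v_2
\end{array}
\]
Both matrices preserve the cone generated by $v_0,\dots,v_3$, and
$\mathbf 1^Tv_i>0$ for each $i$. Hence $M_{\mathbf y}\geq0$.

\emph{Normalization.} Expand $\sum_{\mathbf y}M_{\mathbf y}$ in the matrices
$I_3,U,U^T$. The result is a combination, with nonnegative coefficients, of tensor
products of the positive operators $I-P/2$, $\sum_yH_y$ and $\sum_y\hat H_y$. We
may therefore insert the upper bounds (\ref{eq:sums}) in every factor. The same
holds for the partial transpose. Decomposing each copy into the core and its
orthogonal complement, we obtain
\[
\Big\|\sum_{\mathbf y}M_{\mathbf y}\Big\|\leq\sup_{j\geq0}\mathbf 1^T\Theta^jv_0,
\qquad
\Big\|\sum_{\mathbf y}M_{\mathbf y}^\Gamma\Big\|
\leq\sup_{j\geq0}\mathbf 1^T\tilde\Theta^jv_0=:\beta,
\]
where
\[
\Theta=\tfrac12I_3+\frac{8L}mU+4LU^T,\qquad
\tilde\Theta=\tfrac12I_3+4Lm\chi\,U+\frac{4L}kU^T.
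\]
For $z=(\gamma^2,\gamma,1)^T$ we have, entrywise, $v_0\leq z$,
$Uz\leq2\gamma^{-2}z$ and $U^Tz\leq2\gamma z$. The choice of $\gamma$ and $m$ gives
$\Theta z\leq\frac34z$. Since $\mathbf 1^Tz\leq4/3$ and $\mathbf 1^Tv_0=1$, the
first supremum equals $1$.

As $D\to\infty$, the matrix $\tilde\Theta$ converges to a fixed upper triangular
matrix with all diagonal entries $1/2$. Choose $D$ so large that its spectral
radius is below one. Then $\beta$ is finite, and it does not depend on $n$.

\emph{The measurement.} Fix an integer $K\geq2\beta$ and let
$\Xi=(I+K\Phi_K)/(K+1)$. Then $0\leq\Xi\leq I$, $\Tr\Xi\Phi_K=1$ and
$0\leq\Xi^\Gamma\leq2I/(K+1)$. The operators $M_{\mathbf y}\otimes\Xi$ are PPT, and
both their sum and its partial transpose are at most $I$. Adding the complement of
the sum gives a measurement with PPT elements. By Eq.~(\ref{eq:perfect}) it
identifies $\mathbf y$ with certainty when $\Phi_K$ is supplied. Measuring and then
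preparing $\tau_{y_1}\otimes\dots\otimes\tau_{y_n}$ on Charlie's side is a PPT
channel with fidelity one. Hence $\cF_{n,K}=1$ for every $n$. \qed

\section{Proof of Theorem 3}\label{app:generic}

\subsection{Rigid states}

Let $\psi$ be a purification of $\rho$ on $RBC$, where $R=AE$. Let $\cN$ be an
optimal PPT channel for some $K\leq2^{nr}$, and put
$\omega=\cN(\psi^{\otimes n}\otimes\Phi_K)$. Averaging $\cN$ over permutations of
the copies does not lower the fidelity, so we may take $\omega$ to be permutation
invariant.

We use the constrained de Finetti reduction of Duan, Severini and
Winter~\cite{DSW}, in the form of Ref.~\cite[Theorem 2.3]{LW}. A permutation
invariant state $\omega$ of $n$ systems of dimension $q$ satisfies
\[
\omega\leq(n+1)^{3q^2}\int F(\omega,\sigma^{\otimes n})^2\,\sigma^{\otimes n}\,d\sigma
\]
for a probability measure $d\sigma$ on states. Permutation invariant operators form
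a space of dimension polynomial in $n$. By Carath\'eodory's theorem, the integral
is thus a convex combination of polynomially many values of the integrand. Now
trace out $E^n$. The fidelity is monotone and subadditive in each positive
semidefinite argument, so
\begin{equation}
\cF_{n,K}\leq\mathrm{poly}(n)\max_{\sigma^{RO}}F(\sigma^{AO},\rho)^n
F(\omega,\sigma^{\otimes n}).\label{eq:definetti}
\end{equation}
Tracing out $O^n$ gives $F(\omega,\sigma^{\otimes n})\leq F(\psi^R,\sigma^R)^n$.

For a second bound on this factor, fix $\delta>0$. Let $P_R$ and $P_C$ be the
$\delta$-typical projectors of $(\psi^R)^{\otimes n}$ and $(\rho^C)^{\otimes n}$.
The vector $\ket{\tilde\psi}=P_RP_C\ket\psi^{\otimes n}$ is within distance
$a_0e^{-b_0n}$ of $\ket\psi^{\otimes n}$, for some $a_0,b_0>0$. Put
$\tilde\omega=\cN(\tilde\psi\otimes\Phi_K)$, and let $T_R$ be transposition in a
Schmidt basis of $\psi$ on $R$. Then
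\[
\tilde\omega^{T_R}=(\cN\circ\Gamma)\big[(\tilde\psi\otimes\Phi_K)^{T_R\Gamma}\big].
\]
The channel $\cN\circ\Gamma$ contracts the trace norm. The trace norm of a
partially transposed subnormalized pure state is at most its Schmidt rank. Hence
\[
\|\tilde\omega^{T_R}\|_1\leq K\Tr P_C\leq2^{n(r+S(\rho^C)+\delta)}.
\]

Let $W=\psi+\eta I$ on $RO$, with $\eta>0$. On the support of $\psi^R$ we can write
\[
W^{T_R}=\sqrt{\psi^R}\,\big(V+\eta(\psi^R)^{-1}\big)\sqrt{\psi^R},
\]
where $V$ swaps the two Schmidt supports and has norm one. If $p$ is the least
nonzero eigenvalue of $\psi^R$, it follows that
\[
\|P_R(W^{T_R})^{\otimes n}P_R\|\leq(1+\eta/p)^n\,2^{-n(S(\rho^{BC})-\delta)}.
\]
Since $\tilde\omega=P_R\tilde\omega P_R$, we obtain
$\Tr\tilde\omega W^{\otimes n}\leq\gamma^n$, where
$\gamma=(1+\eta/p)2^{r-S(B|C)+2\delta}$. Choose $\delta$ and $\eta$ so that
$\gamma<1$. Equation~(\ref{eq:alberti}) and Uhlmann's theorem give
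\[
F(\omega,\sigma^{\otimes n})\leq(\gamma\Tr\sigma W^{-1})^{n/2}+a_0e^{-b_0n}.
\]
Equation~(\ref{eq:definetti}) now becomes
$\cF_{n,K}\leq\mathrm{poly}(n)\,[\max_\sigma h(\sigma)^n+a_0e^{-b_0n}]$, with the
continuous function
\[
h(\sigma)=\min\Big\{F(\sigma^{AO},\rho),\ F(\sigma^R,\psi^R),\
\sqrt{\gamma\Tr\sigma W^{-1}}\Big\}.
\]
If the second entry equals one, then $\sigma$ is obtained from $\psi$ by a channel
from $BC$ to $O$. If the first entry also equals one, this channel fixes $\rho$, and
rigidity gives $\sigma=\psi$. The third entry is then
$\sqrt{\gamma/(1+\eta)}<1$. Thus $h<1$ everywhere, and $\max h<1$ by compactness.
This proves (i).

\subsection{Almost every state is rigid}

If a channel has an invertible fixed state, then in a suitable basis its fixed
points form the space $\bigoplus_j\mathbb C^{n_j\times n_j}\otimes\omega_j$, with
invertible states $\omega_j$~\cite[Theorem 6.14]{Wolf}. Let $\rho>0$, and consider
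a channel on $BC$ that fixes $\rho$. It fixes $\rho^{BC}$ and all blocks
$\rho_{ij}=\bra i\rho\ket j$, taken in a basis of $A$. By the quoted form,
multiplying its fixed points on the right by $(\rho^{BC})^{-1}$ gives an algebra.
So $\rho$ is rigid whenever the operators $\rho_{ij}(\rho^{BC})^{-1}$ generate the
full matrix algebra.

This happens for $\rho\propto I+t(X\otimes H_1+Z\otimes H_2)$ with small $t>0$.
Here $X,Z$ are Pauli matrices on a two-dimensional subspace of $A$, and $H_1,H_2$
are Hermitian generators of the matrix algebra of $BC$. Choose words in the
operators $\rho_{ij}(\rho^{BC})^{-1}$ that form a basis for this state. The
determinant of their coordinates is a nonzero rational function of $\rho$, and
hence is nonzero almost everywhere.

Finally, $S(B|C)$ is real analytic on the connected set of invertible states, and
equals $\log_2d_B>0$ at the maximally mixed state. Its zero set therefore has
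measure zero. \qed

\section{Proof of Lemma 1}\label{app:sim}

A PPT assisted LOCC protocol with output on Charlie's side has the form
\[
X\mapsto\sum_j\mathcal C_j\big(\Tr_{B\tilde B}[E_j(X\otimes\mu^{\tilde B\tilde C})]\big),
\]
with $E_j\geq0$ on $B\tilde B$ and completely positive maps $\mathcal C_j$.
Composing with $\Gamma$ replaces $E_j$ by $E_j^T$ and $\mu$ by $\mu^\Gamma\geq0$.
Such protocols and their limits are therefore PPT channels.

Conversely, let $\cN$ and $\cN'=\cN\circ\Gamma$ be channels. We combine ordinary
and port-based teleportation~\cite{IH}, following Beigi and K\"onig~\cite{BK}. To
make the resource PPT we use the symmetry of the Smolin state~\cite{Smo}, and the
device of covering terms with small partial transpose by a little noise, known from
private states~\cite{HHHO}.

We may assume that $B$ and $O$ consist of qubits. Otherwise, enlarge $O$ and
precede $\cN$ by a local channel that retracts a larger space onto $B$.

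\emph{The program.} For a Pauli string $h$ on $B$, let
$\Phi_h=(I\otimes h)\Phi_{d_B}(I\otimes h)$. Let
$\Sigma_h=(\mathrm{id}\otimes\cN)(\Phi_h\otimes\Phi_{d_C})$, with $\cN$ acting on
the second halves. This is the normalized Choi state of $X\mapsto\cN(hXh)$. For a
key $k=(k_1,\dots,k_N)$ of Pauli strings on $O$, put
\[
\omega_k=\mathbb E_h\Big[\Phi_h\otimes\bigotimes_{j=1}^Nk_j\Sigma_hk_j\Big],
\]
where $h$ is uniform. Bob holds only the first half of the leading $\Phi_h$.

Bob teleports $B$ through this pair, so that Charlie holds the input conjugated by
$h$. Charlie then performs the port-based teleportation measurement on this input
and the reference halves of the $N$ Choi states. With $N$ maximally entangled
ports, port-based teleportation of a $d$-dimensional system is within
$4d^2/\sqrt N$ of the identity in diamond norm~\cite[Corollary II.2]{BK}. If
Charlie obtains port $j$ and can undo $k_j$, the protocol implements $\cN$ within
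this error.

Regard $k$ as a bit string and expand
$\omega_k=\sum_s(-1)^{s\cdot k}\hat\omega_s$. The coefficients are Hermitian, and
$\|\hat\omega_s^\Gamma\|\leq\|\hat\omega_s\|_2\leq1$. Define $\omega'_k$ and
$\hat\omega'_s$ in the same way from $\cN'$. Call $s$ \emph{simple} if it is
supported on the bits of at most one port. We claim that
\begin{equation}
\hat\omega_s^\Gamma=\hat\omega'_s\qquad\text{for simple }s.\label{eq:simple}
\end{equation}
In $\hat\omega_s$, the average over the keys of the other ports makes those ports
maximally mixed. The remaining dependence on $h$ is through
$\mathbb E_h\Phi_h\otimes\Phi_h=d_B^{-4}\sum_PP^{\otimes4}$, where $P$ runs over
Pauli strings. Transposing the first factor of this operator, which is Bob's, has
the same effect as transposing the last, which is the $B$ input of $\cN$. This
proves Eq.~(\ref{eq:simple}).

\emph{Storing the key.} A \emph{cell} consists of two qubit pairs shared by Bob and
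Charlie. Let $z_i=Z\otimes Z$ and $x_i=X\otimes X$ act on pair $i$. These four
operators commute. Define
\[
Q_1=\tfrac12(I+z_1+z_2-z_1z_2),\qquad Q_2=\tfrac12(I+x_1+x_2-x_1x_2),\qquad
\Pi=\tfrac14(I+z_1x_2)(I+z_2x_1).
\]
All three operators are invariant under $\Gamma$. The operators $Q_1,Q_2$ are
commuting $\pm1$ observables, each of which can be read from local measurements.
The operator $\Pi$ is a projector of rank $4$ in dimension $16$.

For $u,v\in\mathbb F_2^2$, the map $\Gamma$ multiplies the monomial $z^ux^v$ by
$(-1)^{u\cdot v}$. Therefore
\[
(Q_1Q_2)^\Gamma=\tfrac14\sum_{u,v}(-1)^{(u_1+v_2)(u_2+v_1)}z^ux^v=2Q_1\Pi.
\]
The absolute value of this operator is $2\Pi$, whose normalized trace is $1/2$.

For every pair $\alpha<\beta$ of key bits belonging to different ports, take $t$
new cells. Let the observable $U_\alpha$ act as $Q_1$ on each of them, and
$U_\beta$ as $Q_2$. Each $U_\alpha$ acts as the identity on cells not assigned to
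$\alpha$. The $U_\alpha$ commute. Those belonging to one port act on disjoint
cells, so they can be read together by LOCC.

Let $P_k$ be the joint spectral projectors of the $U_\alpha$, let
$U_s=\prod_\alpha U_\alpha^{s_\alpha}$, and let $D$ be the total dimension of the
cells. For simple $s$ we have $U_s^\Gamma=U_s$. Otherwise $|U_s^\Gamma|$ is a
tensor product of identities and at least $t$ factors $2\Pi$. It is then invariant
under $\Gamma$, and $\Tr|U_s^\Gamma|\leq2^{-t}D$.

\emph{The PPT resource.} The state
\[
\mu=\frac1D\sum_kP_k\otimes\omega_k=\frac1D\sum_sU_s\otimes\hat\omega_s
\]
allows Bob and Charlie to run the protocol above, reading $k_j$ from the cells once
$j$ is known. Define the state $\mu'$ in the same way from $\omega'_k$. Split
$\mu=\mu_0+\mu_1$ and $\mu'=\mu'_0+\mu'_1$ into the terms with simple and nonsimple
$s$. By Eq.~(\ref{eq:simple}), $\mu_0^\Gamma=\mu'_0$.

The operator $\Delta=D^{-1}\sum_{s\text{ nonsimple}}|U_s^\Gamma|\otimes I$ is
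invariant under $\Gamma$. It satisfies $\Delta\geq\pm\mu_1^\Gamma$ and
$\Delta\geq\pm(\mu'_1)^\Gamma$. Consequently
\[
\tilde\mu:=\mu+(\mu'_1)^\Gamma+\Delta\geq0,\qquad
\tilde\mu^\Gamma=\mu'+\mu_1^\Gamma+\Delta\geq0.
\]
Moreover $0\leq\tilde\mu-\mu\leq2\Delta$, and $\Tr\Delta\to0$ as $t\to\infty$ for
fixed $N$. So $\tilde\mu/\Tr\tilde\mu$ is a PPT state arbitrarily close to $\mu$ in
trace norm. Taking first $N$ and then $t$ large approximates $\cN$ to any accuracy.
\qed

\end{document}
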